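# A Short Proof of the Freeden–Pereverzev Error Estimate in Satellite Gravity Gradiometry with Random Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freeden and Pereverzev established a logarithmic convergence rate, with an explicit leading constant, for Tikhonov regularization of the spherical gradiometry problem. Their theorem assumes white noise of level $\varepsilon$, a solution in a Sobolev space of positive order, and a regularization parameter in $[\varepsilon^p,\varepsilon^{1/2}]$ with fixed $\frac12<p<1$. This note gives a short, self-contained proof with the same range of parameters and the same constant. The variance is bounded by one algebraic inequality and the bias by one cut at an explicit degree. No extremal problem has to be solved.

**Key words.** Severely ill-posed problem, Tikhonov regularization, white noise, logarithmic rate, satellite gravity gradiometry.

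## 1 Introduction

A gradiometer mission such as GOCE measures second derivatives of the gravitational potential at satellite altitude, and the potential at the earth's surface has to be recovered from them. In the spherical model the earth and the orbital surface are concentric spheres $\Omega_R$ and $\Omega_r$ of radii $0<R<r$. We put $q=r/R>1$.

Let $\{Y^R_{n,k}\}$ and $\{Y^r_{n,k}\}$, $n\ge0$, $1\le k\le 2n+1$, be corresponding orthonormal bases of real spherical harmonics in $\mathcal L^2(\Omega_R)$ and $\mathcal L^2(\Omega_r)$. The operator $\Lambda$ that sends the potential on $\Omega_R$ to its second radial derivative on $\Omega_r$ is given by

$$\Lambda Y^R_{n,k}=\sigma_nY^r_{n,k},\qquad \sigma_n=\frac{(n+1)(n+2)}{r^2}\,q^{-n}. \tag{1}$$

The error estimate will need only two properties of these numbers:

$$\sigma_n\ge r^{-2}q^{-n},\qquad S_\delta:=\sum_{n=0}^\infty(2n+1)\sigma_n^{2\delta}<\infty\quad\text{for every }\delta>0. \tag{2}$$

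The first is evident, and the second follows from the ratio test.

The unknown potential $F_*$ is observed through $G^\varepsilon=\Lambda F_*+\varepsilon\xi$, where $0<\varepsilon<1$ and $\xi$ is white noise. This means that $\xi$ is a generalized random element, not necessarily Gaussian, with

$$\mathbb E(f,\xi)=0,\qquad \mathbb E\{(f,\xi)(g,\xi)\}=(f,g),\qquad f,g\in\mathcal L^2(\Omega_r). \tag{3}$$

For $F_*$ of Sobolev smoothness $s>0$, FREEDEN, PEREVERZEV (2000, Theorem 3.1) showed that Tikhonov regularization with a parameter in $[\varepsilon^p,\varepsilon^{1/2}]$, $\frac12<p<1$, has root mean square error $O(\ln^{-s}\frac1\varepsilon)$. The leading constant in their bound is $\|F_*\|_s(2\ln q)^s$. For the variance they insert a logarithmic weight, show by differentiation that the weighted filter has a single maximum, and enclose the maximizer with the help of a transcendental equation. For the bias they appeal to the analysis of a second auxiliary function, following PEREVERZEV, SCHOCK (2000).

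Logarithmic rates are also available from general theories. We mention MAIR (1994), HOHAGE (2000) and MATHÉ, PEREVERZEV (2003) for deterministic noise, and BISSANTZ et al. (2007) and HOHAGE, WEIDLING (2017) for random noise. The last two papers include gradiometry among their examples. Along this route one translates smoothness into a source condition and verifies that the qualification of the method covers it. The direct argument closest to ours is that of AGAPIOU et al. (2014, Theorem 4.1), which builds on KNAPIK et al. (2013) and concerns a related Bayesian estimator. There both bias and variance are split at an implicitly defined index, and three auxiliary lemmas give the asymptotics of this index and of two integrals.

The aim of this note is to prove the theorem of Freeden and Pereverzev, constant included, without any of these steps. Since the rate is logarithmic, every error term bounded by a positive power of $\varepsilon$ is negligible, however small the exponent. This leaves enough room to estimate the filter by powers alone.

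The tools themselves are familiar. Power bounds for the Tikhonov filter are classical (cf. ENGL et al. (1996)). Summing them against the trace of a fractional power is a usual way of controlling the effective dimension in least squares learning (cf. PILLAUD-VIVIEN et al. (2018)). Cutting at a fixed fraction of the critical frequency is customary in deconvolution (cf. FAN (1991)). Our contribution is the observation that they suffice for the complete theorem.

## 2 The spherical Tikhonov estimator

We write $\|\cdot\|$ for the norm of $\mathcal L^2(\Omega_R)$ and set

$$f_{n,k}=(Y^R_{n,k},F_*),\qquad f_n^2=\sum_{k=1}^{2n+1}f_{n,k}^2,\qquad \xi_{n,k}=(Y^r_{n,k},\xi).$$

For $s>0$, the potential $F_*$ lies in the Sobolev space $\mathcal H_s(\Omega_R)$ if

$$\|F_*\|_s^2=\sum_{n=0}^\infty\left(n+\tfrac12\right)^{2s}f_n^2<\infty .$$

In particular, $\|F_*\|\le2^s\|F_*\|_s$.

Let $\gamma_J>0$ be the regularization parameter at level $J$. The estimator of FREEDEN, PEREVERZEV (2000, formula (6)) is

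$$F_J^\varepsilon=(\gamma_J^2I+\Lambda^*\Lambda)^{-1}\Lambda^*G^\varepsilon
=\sum_{n=0}^\infty\sum_{k=1}^{2n+1}\frac{\sigma_n(\sigma_nf_{n,k}+\varepsilon\xi_{n,k})}{\gamma_J^2+\sigma_n^2}\,Y^R_{n,k}. \tag{4}$$

The series converges almost surely in $\mathcal L^2(\Omega_R)$, because the coefficients of its noise part have expected square sum at most $\varepsilon^2\gamma_J^{-4}S_1$. Spherical regularization wavelets serve to compute this element scale by scale, and they do not enter the error analysis.

## 3 The error estimate

Fix $\frac12<p<1$ and let $\varepsilon^p\le\gamma_J\le\varepsilon^{1/2}$. By (4), the coefficients of $F_J^\varepsilon-F_*$ are $-b_nf_{n,k}+v_n\xi_{n,k}$, where

$$b_n=\frac{\gamma_J^2}{\gamma_J^2+\sigma_n^2},\qquad v_n=\frac{\varepsilon\sigma_n}{\gamma_J^2+\sigma_n^2}.$$

Each $\xi_{n,k}$ has mean $0$ and variance $1$ by (3), so Parseval's identity gives

$$\mathbb E\|F_*-F_J^\varepsilon\|^2=\sum_{n=0}^\infty b_n^2f_n^2+\sum_{n=0}^\infty(2n+1)v_n^2. \tag{5}$$

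We begin with the variance. Take any $0<\delta\le\frac{1-p}2$, so that $1-p-p\delta\ge\delta$. Since $\gamma_J^2+\sigma_n^2\ge\max(\gamma_J,\sigma_n)^2\ge\gamma_J^{1+\delta}\sigma_n^{1-\delta}$, we have

$$v_n\le\varepsilon\gamma_J^{-1-\delta}\sigma_n^\delta\le\varepsilon^{1-p-p\delta}\sigma_n^\delta\le\varepsilon^\delta\sigma_n^\delta\qquad\text{for all }n. \tag{6}$$

For the bias, define the real number $N>0$ by $\varepsilon q^{2N}=\varepsilon^\delta$, that is,

$$N=\frac{1-\delta}{2\ln q}\,\ln\frac1\varepsilon .$$

Then (2) and $\gamma_J^2\le\varepsilon$ yield

$$b_n\le\gamma_J^2\sigma_n^{-2}\le r^4\varepsilon q^{2N}=r^4\varepsilon^\delta\qquad\text{for }n\le N. \tag{7}$$

Inserting (6) and (7) into (5), and using $b_n\le1$ for $n>N$, we obtain

$$\mathbb E\|F_*-F_J^\varepsilon\|^2\le\sum_{n>N}f_n^2+\varepsilon^{2\delta}\left(r^8\|F_*\|^2+S_\delta\right). \tag{8}$$

If $F_*\in\mathcal H_s(\Omega_R)$, the sum over $n>N$ is at most $N^{-2s}\|F_*\|_s^2$. Hence

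$$\ln^{2s}\frac1\varepsilon\cdot\mathbb E\|F_*-F_J^\varepsilon\|^2\le\left(\frac{2\ln q}{1-\delta}\right)^{2s}\|F_*\|_s^2+\left(r^8\|F_*\|^2+S_\delta\right)\varepsilon^{2\delta}\ln^{2s}\frac1\varepsilon. \tag{9}$$

By choosing $\delta$ small we bring the first term on the right arbitrarily close to $(2\ln q)^{2s}\|F_*\|_s^2$. With this $\delta$ fixed, the second term tends to $0$ as $\varepsilon\to0$. Neither term involves $\gamma_J$, and both steps are uniform when $\|F_*\|_s$ is bounded. Taking square roots, we have proved the following.

**THEOREM 3.1.** *Let $0<R<r$, $s>0$ and $\frac12<p<1$ be fixed. Assume that $F_*\in\mathcal H_s(\Omega_R)$ and that the noise satisfies (3). Then, for $\gamma_J\in[\varepsilon^p,\varepsilon^{1/2}]$ and $\varepsilon\to0$,*

$$\left\{\mathbb E\|F_*-F_J^\varepsilon\|^2\right\}^{1/2}\le C\ln^{-s}\frac1\varepsilon,\qquad C=\|F_*\|_s\left(2\ln\frac rR\right)^s+o(1).$$

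*The term $o(1)$ is uniform in $\gamma_J$ and on bounded subsets of $\mathcal H_s(\Omega_R)$. In particular, for each $F_*\ne0$,*

$$C=\|F_*\|_s\left(2\ln\frac rR\right)^s(1+o(1)).$$

This is the theorem of Freeden and Pereverzev, who write $\ln^s(r/R)^2$ for $(2\ln\frac rR)^s$. The condition $F_*\neq0$ in the last formula is tacit in their statement. For $F_*=0$ that formula would give $C=0$, although the variance in (5) is positive. The additive form covers this case as well.

## 4 Concluding discussion

The main saving comes from (6). Its first inequality bounds the variance by $S_\delta\varepsilon^2\gamma_J^{-2-2\delta}$, whereas the original proof works to obtain $O(\varepsilon^2\gamma_J^{-2}\ln^{2\beta}\frac1{\gamma_J})$ for $\beta>1$. The finer bound matters when $\gamma_J$ is within logarithmic factors of $\varepsilon$, but the hypothesis $p<1$ excludes this. Similarly, there is no need to locate the degree at which $\sigma_n$ crosses $\gamma_J$. The explicit cut in (7) costs only the factor $(1-\delta)^{-s}$, which disappears in the limit.

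In fact nothing has been lost in the uniform constant. Take $\gamma_J=\varepsilon^{1/2}$, fix $\delta>0$, and put

$$m=\left\lceil\frac{1+\delta}{2\ln q}\ln\frac1\varepsilon\right\rceil,\qquad F_*=\left(m+\tfrac12\right)^{-s}Y^R_{m,1}.$$

Then $\|F_*\|_s=1$. Moreover $\sigma_m^2/\gamma_J^2\le r^{-4}(m+2)^4\varepsilon^\delta\to0$, so $b_m\to1$. By (5),

$$\left\{\mathbb E\|F_*-F_J^\varepsilon\|^2\right\}^{1/2}\ge b_m\left(m+\tfrac12\right)^{-s}=\left(\frac{2\ln q}{1+\delta}\right)^s(1+o(1))\ln^{-s}\frac1\varepsilon .$$

As $\delta$ is arbitrary, no constant below $(2\ln q)^s$ is valid for this estimator uniformly over the unit ball of $\mathcal H_s(\Omega_R)$ and the stated range of $\gamma_J$.

For a single fixed $F_*\in\mathcal H_s(\Omega_R)$, on the other hand, (8) gives slightly more than the theorem. We have

$$N^{2s}\sum_{n>N}f_n^2\le\sum_{n>N}\left(n+\tfrac12\right)^{2s}f_n^2\to0\qquad(N\to\infty),$$

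so the root mean square error is $o(\ln^{-s}\frac1\varepsilon)$, uniformly for $\gamma_J\in[\varepsilon^p,\varepsilon^{1/2}]$. The constant in Theorem 3.1 thus describes the worst case over a Sobolev ball.
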